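# Where Sequential Convex Approximations Stall: A Hinge-Loss Limit for Linear Joint Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential convex approximation algorithm of Hong, Yang and Zhang finds Karush-Kuhn-Tucker (KKT) points of a joint chance constrained program when the sample size $n$ and the iteration count grow before the approximation parameter $\varepsilon$ shrinks. We ask where it goes when these limits are taken together. We consider linear programs whose random coefficients have a smooth, compactly supported density. We assume that a hinge-loss path, determined by the starting point, meets the chance constraint transversally at an interior point $x^\dagger$ that is not a KKT point. If $n\varepsilon/\log n$ stays away from zero, the iterates reach $x^\dagger$ within $O(\varepsilon^{-1/2})$ iterations and need at least order $1/\varepsilon$ more to move away. If $\varepsilon=\kappa\log n/n$ with a small constant $\kappa$, and a support condition holds, they never move away: the final solution converges in probability to $x^\dagger$. This can happen even when the program is convex. For large $\kappa$ it does not happen.

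## 1 Introduction

We study the joint chance constrained program

$$
\text{(P)}\qquad \text{minimize } h(x)=w^Tx\quad\text{subject to}\quad \Pr\{a_i^Tx\le b_i,\ i=1,\dots,m\}\ge1-\alpha,\quad x\in X .
$$

Here $X\subset\Re^d$ is compact and convex, $d\ge2$, $\|w\|=1$, $0<\alpha<1$, and $\xi=(a_i,b_i)_{i\le m}$ is random. Write $c_i(x,\xi)=a_i^Tx-b_i$, $c=\max_ic_i$ and $p(x)=\Pr\{c(x,\xi)>0\}$.

Hong et al. (2011) replace $p(x)$ by $\varepsilon^{-1}\{\mathrm E[c+\varepsilon]^+-\mathrm E[c]^+\}$, estimate the expectations from $n$ observations, and repeatedly linearize the subtracted term. This is Algorithm SCA (sequential convex approximation). Their guarantees concern one limit at a time, with $\varepsilon\to0$ last. They caution against very small $\varepsilon$ and leave its choice open. It is natural to ask what the algorithm actually computes when $\varepsilon$ is small relative to the other resources.

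A simple instance shows the kind of answer we obtain. With one elliptically distributed constraint and $\alpha<1/2$, Problem (P) is a second-order cone program (Kataoka 1963). In the example of Section 5, a normalized coordinate of the optimal solution equals $\beta/\mathrm{VaR}$, where VaR is the value-at-risk of a standardized noise term. When $\varepsilon$ is a small multiple of $\log n/n$, the algorithm converges instead to the boundary point at which this coordinate equals $\beta/\mathrm{CVaR}$, with the conditional value-at-risk in the denominator. The limit is deterministic and makes the chance constraint tight. Thus neither agreement among replications nor tightness exposes the error.

Several lines of work are related. Hu et al. (2013) give a smooth version of the algorithm, and Cui et al. (2022) study stationary points of sampled approximations. Wang et al. (2023), Li et al. (2026) and Wang et al. (2026) develop difference-of-convex (DC) algorithms for other sampled or robust formulations. Peña-Ordieres et al. (2020) prove that global solutions of a smoothed sample problem are consistent with no relation between $n$ and $\varepsilon$. They also observe that sampling creates artificial local minima. The presence of such minima does not tell us whether an algorithm meets one, or where. We know of no earlier result that identifies a wrong limit of Algorithm SCA.

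The limit that we find is known for another reason. The ALSO-X method (Ahmed et al. 2017, Jiang and Xie 2022) minimizes the hinge loss $\mathrm E[c]^+$ under a bound on $h$, and adjusts the bound by testing the chance constraint. Jiang and Xie prove that it is at least as good as the CVaR approximation. They treat the DC approach as a separate method. We show that, from a start that satisfies every scenario, Algorithm SCA first traces the solutions of those hinge-loss problems.

Let $x^\dagger$ be the first point of the hinge-loss path at which the chance constraint is tight. Under the smoothness and nondegeneracy conditions of Assumptions 1 and 2, and with $n\varepsilon/\log n$ bounded away from zero, we prove the following.

1. The algorithm reaches $x^\dagger$ in $O(\varepsilon^{-1/2})$ iterations, and then slows to steps of length $O(\varepsilon)$ (Theorem 1).
2. If it is stopped when the objective improves by at most $\tau$, where $\varepsilon\ll\tau\ll\sqrt\varepsilon$, its output converges to $x^\dagger$, even with exact expectations. If it is not stopped and $n\varepsilon\gg\log n$, it leaves $x^\dagger$ along an explicit differential equation (Theorem 2).
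3. If $\varepsilon=\kappa\log n/n$ with $\kappa$ small, and the support condition of Assumption 3 holds, its output converges to $x^\dagger$ however long it runs (Theorem 3).

The third statement is the main result. The main difficulty is that one sample drives all iterations, so the path depends on the very fluctuations that might stop it.

Some ingredients are borrowed. The Bregman view of DC algorithms is due to Faust et al. (2023), and Niu (2026) derives a Hessian gradient flow in the unconstrained case. Iusem et al. (1999) relate such trajectories to central paths. The scale $\log n/n$ is classical for increments of random walks and empirical processes (Erdős and Rényi 1970, Deheuvels and Mason 1992). Our conditioning argument is of stopping-set type (Zuyev 1999). It uses the irrelevance of inactive scenarios, as in Calafiore and Campi (2005).

The results have limitations. They require linear data with a full-dimensional density, and a path in the interior of $X$. Theorem 3 does not give the critical value of $\kappa$, and it does not cover general $\varepsilon=o(\log n/n)$.

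Section 2 defines the algorithm and the path. Section 3 analyzes the two speeds of the algorithm, and Section 4 proves the main result. Section 5 gives the example and Section 6 concludes. Three technical proofs are in the companion at the end.

## 2 The Algorithm and the Hinge-Loss Path

### 2.1 Algorithm SCA

Let $\xi_1,\dots,\xi_n$ be independent observations of $\xi$. For $z=(x,t)\in\Re^{d+1}$, put

$$
\psi(z,\xi)=[c(x,\xi)+t]^+,\qquad g(z)=\mathrm E\,\psi(z,\xi),\qquad G(z)=\frac1n\sum_{\ell=1}^n\psi(z,\xi_\ell).
$$

These functions are convex in $z$. Let $g_2(x)=g(x,0)$. The sample $\varepsilon$-approximation of the chance constraint is $s(x)\ge0$, where

$$
s(x)=\alpha-\frac{G(x,\varepsilon)-G(x,0)}{\varepsilon}
=\alpha-\frac1n\sum_{\ell=1}^n\min\Big\{1,\big[1+c(x,\xi_\ell)/\varepsilon\big]^+\Big\}. \tag{1}
$$

We call $s(x)$ the *slack*. Fix a deterministic $x_0\in X$ with $p(x_0)<\alpha$. Given $x_k$, let

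$$
v_k=\frac1n\sum_{\ell=1}^n\nabla_xc_{i^*}(x_k,\xi_\ell)\,1\{c(x_k,\xi_\ell)>0\},
$$

where $i^*$ is the smallest maximizing index, and let

$$
\phi_k(x)=G(x,\varepsilon)-G(x_k,0)-v_k^T(x-x_k)-\varepsilon\alpha .
$$

Then $x_{k+1}$ is the lexicographically smallest minimizer of $h$ on $\{x\in X:\phi_k(x)\le0\}$. The same sample is used throughout. If $s(x_0)<0$, an event of vanishing probability below, we set $x_k\equiv x_0$. We also allow $n=\infty$, meaning $G=g$ and $v_k=\nabla g_2(x_k)$.

Since $v_k$ is a subgradient of $G(\cdot,0)$ at $x_k$,

$$
\phi_k(x)\ge-\varepsilon s(x)\ge-\varepsilon\alpha\quad\text{for all }x,\qquad \phi_k(x_k)=-\varepsilon s(x_k). \tag{2}
$$

Hence $s\ge0$ on the whole polygonal path through the iterates, and $h$ is nonincreasing along it. For finite $n$, only finitely many functions $\phi_k$ are possible. Each nonzero step lowers $(h,x)$ lexicographically, so the iterates are eventually constant. We denote the final solution by $\hat x$.

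### 2.2 The Hinge-Loss Path

**Assumption 1.** *The vector $\xi$ has a twice continuously differentiable density $f$ with compact support, and $\{f>0\}$ is connected.*

Let $B(y,r)$ denote a closed ball, and let $Z$ be a cube containing the 2-neighborhood of $X\times\{0\}$. The function $\psi(\cdot,\xi)$ is the maximum of the affine functions $0,c_1+t,\dots,c_m+t$. We say that $\xi$ *cuts* a set if two of these functions coincide somewhere on it. On a convex set that $\xi$ does not cut, $\nabla\psi(\cdot,\xi)$ is constant.

Throughout, $C$ denotes a constant that depends only on the problem and on $x_0$. The constant $C_\kappa$ may also depend on the number $\kappa$ introduced below.

**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) The function $g$ is three times continuously differentiable, and $\partial_tg(x,0)=p(x)$.*

*(b) The matrix $H(x)=\nabla^2g_2(x)$ is positive definite whenever $0<p(x)<1$.*

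*(c) A ball of radius $r$ centered in $Z$ is cut with probability at most $Cr$. For distinct $y,y'\in X$, the balls $B((y,0),r)$ and $B((y',0),r)$ are both cut with probability at most $Cr^2/\|y-y'\|$.*

The proof is in the companion. For $\mu\ge0$, define

$$
F_\mu(x)=g_2(x)-\nabla g_2(x_0)^Tx+\mu h(x),\qquad \Gamma(\mu)=\operatorname{argmin}\{F_\mu(x):x\in X_0\},
$$

where $X_0=\{x\in X:h(x)\le h(x_0)\}$. For $\mu>0$, the minimizers over $X_0$ and over $X$ coincide, because $F_\mu(x)>F_\mu(x_0)$ outside $X_0$.

If $\Gamma(\mu)$ has more than one point, then $H(x)$ is singular on it, so $p\equiv0$ or $p\equiv1$ there. Thus $p$ always has a single value $\bar p(\mu)$ on $\Gamma(\mu)$. The function $\bar p$ is continuous because the map $\mu\mapsto\Gamma(\mu)$ has a closed graph and $X_0$ is compact. Also $\bar p(0)=p(x_0)<\alpha$.

Let $\mu^\dagger$ be the first solution of $\bar p(\mu)=\alpha$, if there is one. Then $\Gamma(\mu^\dagger)$ is a single point $x^\dagger$. We call $\Gamma=\bigcup_{\mu\le\mu^\dagger}\Gamma(\mu)$ the *hinge-loss path*, and we write $H=H(x^\dagger)$ and $q=\nabla p(x^\dagger)$.

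**Remark 1.** If $p(x_0)=0$, then $x_1$ is the sample version of the initial solution $x_\varepsilon$ of Hong et al. (2011). In this case $F_\mu=g_2+\mu h$ is the Lagrangian of the hinge-loss problem of ALSO-X. So $x^\dagger$ is the ALSO-X solution when $\bar p$ crosses $\alpha$ only once.

**Assumption 2.** *The number $\mu^\dagger$ exists, $\Gamma\subset\operatorname{int}X$, $q^TH^{-1}w<0$, and $q$ is not a multiple of $w$.*

Near $\mu^\dagger$ the path solves $\nabla g_2(x)=\nabla g_2(x_0)-\mu w$, so $\bar p'(\mu^\dagger)=-q^TH^{-1}w$. The inequality therefore says that the path crosses the boundary of the chance constraint transversally. The last condition says that $x^\dagger$ is not a KKT point of Problem (P).

**Assumption 3.** *There is a scenario $\xi^\circ$ with $f(\xi^\circ)>0$ such that $a_1^\circ=-\vartheta w$ for some $\vartheta>0$, $c_1(x^\dagger,\xi^\circ)=0$, and $c_i(x,\xi^\circ)<0$ for all $x\in\Gamma$ and $i\ge2$.*

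In words, some possible scenario allows the path but blocks the objective head-on at $x^\dagger$. This assumption is used only in Section 4.

### 2.3 Sampling Errors

Let $\lambda=\log n/n$, with $\lambda=0$ if $n=\infty$. We write "w.h.p." for "with probability tending to one". Define

$$
\mathcal E(z,z')=\sup\big\{\|V'-V-\nabla g(z')+\nabla g(z)\|:V\in\partial G(z),\ V'\in\partial G(z')\big\}.
$$

Every subgradient of $G$ in $x$ alone, or in $t$ alone, is a component of a subgradient in $z$. The following estimate is standard.

**Lemma 2.** *Suppose that Assumption 1 holds. W.h.p., for all $z,z'\in Z$ and $V\in\partial G(z)$,*

$$
|G(z)-g(z)|+\|V-\nabla g(z)\|\le C\sqrt\lambda,\qquad \mathcal E(z,z')\le C\big(\sqrt{\lambda\|z-z'\|}+\lambda\big). \tag{3}
$$

Note that $s(x)=\alpha-\varepsilon^{-1}\int_0^\varepsilon\partial_tG(x,t)\,dt$. So (3) implies, for $V'\in\partial G(z')$ and $x\in X$,

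$$
\|V'-V\|\le C(\|z'-z\|+\lambda),\qquad |s(x)-\alpha+p(x)|\le C(\sqrt\lambda+\varepsilon). \tag{4}
$$

When $\varepsilon$ is a small multiple of $\lambda$, the bound (3) is too weak at distances of order $\varepsilon$. The next lemma shows that large errors at that scale are confined to a few small clusters.

**Lemma 3.** *Suppose that Assumption 1 holds. Fix $\kappa,\eta>0$ and $R\ge1$, and let $\varepsilon=\kappa\lambda$. Call $y\in X$ a defect if $\mathcal E(z,z')>\eta\varepsilon$ for some $z,z'\in B((y,0),R\varepsilon)$. There are constants $J$ and $D$, depending on $\kappa,\eta$ and $R$, with the following property. For every fixed $L$, w.h.p., the defects in any ball of radius $L\varepsilon$ can be covered by $J$ balls of radius $D\varepsilon$.*

It is essential that $J$ and $D$ do not depend on $L$. Both lemmas are proved in the companion.

## 3 The Two Speeds of Algorithm SCA

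In this section Assumptions 1 and 2 hold, $n\to\infty$ (or $n=\infty$), $\varepsilon\to0$, and $\varepsilon\ge\kappa\lambda$ for a fixed $\kappa>0$. We work on the event (3). On this event the arguments are deterministic and all $o(1)$ terms are uniform.

### 3.1 One Iteration near $x^\dagger$

Put $s_k=s(x_k)$, $\sigma_k=s_k/\varepsilon$ and $\rho_k=\sqrt{1+\sigma_k}$. Let $\mathsf H=\nabla^2g(x^\dagger,0)$. Its $xx$ block is $H$ and its $xt$ block is $q$.

**Lemma 4.** *There are positive constants $\Lambda\ge2$, $\eta\le1$, $\gamma_0$ and $\sigma_*$, independent of $\kappa$, with the following property. Suppose that $\rho\ge\rho_k$, that $B(x_k,\Lambda\rho\varepsilon)\subset X$, and that*

$$
\|V'-V-\mathsf H(z'-z)\|\le2\eta\rho\varepsilon \tag{5}
$$

*for all $z,z'\in B((x_k,0),\Lambda\rho\varepsilon)$, $V\in\partial G(z)$ and $V'\in\partial G(z')$. Then:*

*(a) $\|x_{k+1}-x_k\|\le\Lambda\rho\varepsilon$ and $|\sigma_{k+1}-\sigma_k|\le C\rho$.*

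*(b) If $\rho=\rho_k$, then $\min_X\phi_k<0$ and $h(x_k)-h(x_{k+1})\ge\gamma_0\rho_k\varepsilon$.*

*(c) If $\rho=\rho_k$ and $\sigma_k\ge\sigma_*$, then $\sigma_{k+1}\le\sigma_k-\gamma_0\rho_k$.*

*Proof.* Write $\|u\|_*^2=u^TH^{-1}u$. For $\theta\in[0,1]$, let

$$
Q_\theta(y)=\tfrac12y^THy+\theta q^Ty-(1-\theta^2),\qquad r(\theta)=\sqrt{2(1-\theta^2)+\theta^2\|q\|_*^2}>0 .
$$

The set $\{Q_\theta\le0\}$ is an ellipsoid with nonempty interior. The unique minimizer of $w^Ty$ on it is

$$
y_\theta=-H^{-1}\big(\theta q+r(\theta)w/\|w\|_*\big).
$$

Since $q$ and $w$ are linearly independent, the strict Cauchy-Schwarz inequality gives

$$
-w^Ty_\theta=r(\theta)\|w\|_*+\theta q^TH^{-1}w>0\quad\text{for all }\theta\in[0,1].
$$

Assumption 2 also gives $q^Ty_0>0$. Choose $\Lambda\ge2$ so that all these ellipsoids lie in $B(0,\Lambda/4)$.

Now take $\theta=1/\rho$ and $x=x_k+\rho\varepsilon y$ with $\|y\|\le\Lambda/2$. Integrate the subgradients of $\phi_k$ from $x_k$ to $x$. Using (2) and (5),

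$$
\Big|\frac{\phi_k(x)}{(\rho\varepsilon)^2}-\Big(\tfrac12y^THy+\theta q^Ty-\theta^2\sigma_k\Big)\Big|\le\eta\Lambda .
$$

We have $\theta^2\sigma_k\le1-\theta^2$, with equality if $\rho=\rho_k$. For small $\eta$, it follows that $\phi_k>0$ when $\|y\|=\Lambda/2$. The convex set $\{\phi_k\le0\}$ contains $x_k$, so it lies inside that sphere.

Let $y^+$ correspond to $x_{k+1}$. The integral formula for $s$ and (5) give

$$
|\sigma_{k+1}-\sigma_k+\rho\,q^Ty^+|\le2\eta\rho .
$$

This proves (a).

If $\rho=\rho_k$, the rescaled feasible set lies between $\{Q_\theta\le-\eta\Lambda\}$ and $\{Q_\theta\le\eta\Lambda\}$. For small $\eta$, the function $\phi_k$ is then negative at the center of the ellipsoid, and $y^+$ is as close to $y_\theta$ as we wish, uniformly in $\theta$. This proves (b). Part (c) follows because $q^Ty_\theta$ is bounded away from zero for small $\theta$. □

Call iteration $k$ *regular* if the hypotheses of Lemma 4 hold with $\rho=\rho_k$. With $\gamma_1=\gamma_0/\Lambda$, a regular iteration satisfies

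$$
h(x_k)-h(x_{k+1})\ge\gamma_1\|x_{k+1}-x_k\|, \tag{6}
$$

$$
s_k-s_{k+1}\ge\gamma_1\|x_{k+1}-x_k\|\quad\text{if }\sigma_k\ge\sigma_* . \tag{7}
$$

Fix $U=B(x^\dagger,r_0)$ with $r_0$ so small that:

- $B(x^\dagger,2r_0)\subset\operatorname{int}X$;
- $\|\nabla^2g-\mathsf H\|\le\eta/(2\Lambda)$ on $B((x^\dagger,0),2r_0)$;
- $H(x)\succ0$ and $\nabla p(x)^TH(x)^{-1}w<0$ on $U$.

All values of $\rho$ used below satisfy $\rho\varepsilon\to0$. For $x_k\in U$, condition (5) therefore follows from

$$
\mathcal E(z,z')\le\eta\rho\varepsilon\quad\text{for all }z,z'\in B((x_k,0),\Lambda\rho\varepsilon). \tag{8}
$$

By (3), there is a constant $\kappa_1$, independent of $\kappa$, such that **(8) holds whenever $\rho\varepsilon\ge\kappa_1\lambda$**.

### 3.2 The Fast Phase

Let $\rho_*=\max\{\kappa_1/\kappa,\sqrt{1+\sigma_*}\}$, and let $K$ be the first index with $\rho_K\le\rho_*$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $n\to\infty$ (or $n=\infty$), $\varepsilon\to0$ and $\varepsilon\ge\kappa\lambda$ for a fixed $\kappa>0$. W.h.p., $K\le C\varepsilon^{-1/2}$ and the following hold.*

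*(a) $\max_{k\le K}\operatorname{dist}(x_k,\Gamma)=o(1)$ and $\|x_K-x^\dagger\|=o(1)$.*

*(b) $h(x_j)-h(x_K)\ge\gamma\|x_j-x_K\|$ for all $j\le K$, where $\gamma>0$ does not depend on $\kappa$.*

*(c) If $k\ge K$ and $x_K,\dots,x_k\in U$, then $\sigma_k\le C_\kappa$ and $\|x_{k+1}-x_k\|\le C_\kappa\varepsilon$.*

*Proof.* Choose $\mu_1>\mu^\dagger$ such that $\Gamma(\mu)\subset\operatorname{int}X$ and $\bar p(\mu)>\alpha$ for $\mu\in(\mu^\dagger,\mu_1]$. Fix a small $\bar s>0$, and let $T$ be the first index with $s_T<\bar s$. We show by induction that, for $k\le T$,

$$
k\le\frac{C}{\bar s\sqrt\varepsilon},\qquad v_k=\nabla g_2(x_0)-M_kw+\omega_k,\qquad 0\le M_k\le\mu_1,\qquad\|\omega_k\|\le C\sqrt\lambda+C_\kappa k\varepsilon . \tag{9}
$$

For $k=0$, take $M_0=0$.

Suppose that (9) holds for some $k<T$. Then $\omega_k=o(1)$. The point $x_k$ minimizes $G(x,0)-v_k^Tx$. Since $\phi_k(x_{k+1})\le0$, the point $x_{k+1}$ minimizes the same function to within $\varepsilon\alpha$. By (3), both points minimize $F_{M_k}$ on $X_0$ to within $o(1)$.

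By compactness, each of the two points is within $o(1)$ of $\Gamma(\mu)$ for some $\mu\in[0,\mu_1]$ with $\mu=M_k+o(1)$. In particular, both are interior to $X$, and $p=\bar p(M_k)+o(1)$ at both. Since $s_k\ge0$, the bound (4) gives $M_k\le\mu^\dagger+o(1)$. So both points are within $o(1)$ of $\Gamma$.

Slater's condition holds because $\phi_k(x_k)<0$. Hence $\phi_k(x_{k+1})=0$ and $-\mu_kw\in\partial\phi_k(x_{k+1})$ for some $\mu_k>0$. Equivalently,

$$
v_k-\mu_kw\in\partial_xG(x_{k+1},\varepsilon). \tag{10}
$$

By (2) and (4),

$$
-\varepsilon\alpha\le\phi_k(x_{k+1}+\sqrt\varepsilon\,w)\le-\mu_k\sqrt\varepsilon+C\sqrt\varepsilon(\sqrt\varepsilon+\lambda).
$$

Thus $\mu_k\le C\sqrt\varepsilon$ for small $\varepsilon$. The subgradient inequality gives $-\varepsilon s_k=\phi_k(x_k)\ge-\mu_k[h(x_k)-h(x_{k+1})]$. Therefore

$$
h(x_k)-h(x_{k+1})\ge\bar s\sqrt\varepsilon/C . \tag{11}
$$

Since $h$ is bounded on $X$, summing (11) gives the first bound in (9) for $k+1$. By (4) and (10), $\|v_{k+1}-v_k+\mu_kw\|\le C_\kappa\varepsilon$. Taking $M_{k+1}=M_k+\mu_k$, which is at most $\mu_1$, completes the induction.

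We have $s_{T-1}\ge\bar s>s_T$ and $p(x_T)=p(x_{T-1})+o(1)$. Hence $p(x_T)=\alpha-\bar s+o(1)$. The only point of $\Gamma$ with $p=\alpha$ is $x^\dagger$. So $\|x_T-x^\dagger\|\le\Delta(\bar s)+o(1)$, where $\Delta(\bar s)\to0$ as $\bar s\to0$. Take $\bar s$ so small that $\Delta(\bar s)+\bar s/\gamma_1<r_0$.

For $T\le k<K$ we have $\rho_k>\rho_*$. Such an iteration is regular, with $\sigma_k\ge\sigma_*$, provided $x_k\in U$. By (7), these steps have total length at most $\bar s/\gamma_1$, so they do remain in $U$. Lemma 4(c) gives $\rho_{k+1}\le\rho_k-\gamma_0/2$, and hence $K-T\le C\varepsilon^{-1/2}$. Fixing one admissible $\bar s$ bounds $K$. Since $K$ does not depend on $\bar s$, letting $\bar s\to0$ proves (a).

For (b), fix $\bar s$ again. If $T\le j\le K$, use (6). If $j<T$, then

$$
h(x_j)-h(x_K)\ge h(x_T)-h(x_K)\ge\gamma_1\|x_T-x_K\| .
$$

The right side is bounded away from zero because $p(x_K)-p(x_T)=\bar s+o(1)$. As $X$ is bounded, (b) follows.

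For (c), if $\rho_k\le\rho_*$, apply Lemma 4(a) with $\rho=\rho_*$. If $\rho_k>\rho_*$, the iteration is regular and $\sigma_{k+1}\le\sigma_k$. By induction, $\sigma_k\le\rho_*^2+C\rho_*$. Lemma 4(a) then bounds the steps. □

### 3.3 The Slow Phase

Hong et al. (2011) end their experiments when the improvement in the objective falls below a tolerance. Theorem 1(c) shows that such a rule can mistake slow progress for convergence.

**Theorem 2.** *Suppose that the hypotheses of Theorem 1 hold.*

*(a) Stop the algorithm at the first $k$ with $h(x_k)-h(x_{k+1})\le\tau$, where $\tau/\varepsilon\to\infty$ and $\tau/\sqrt\varepsilon\to0$. Then its output converges in probability to $x^\dagger$.*

*(b) If the algorithm is not stopped and $\lambda/\varepsilon\to0$, there is $t_0>0$ such that $x_{K+\lfloor t/\varepsilon\rfloor}\to x(t)$ in probability, uniformly on $[0,t_0]$. Here $x(0)=x^\dagger$ and*

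$$
\dot x=-H(x)^{-1}\left[\nabla p(x)-\frac{\nabla p(x)^TH(x)^{-1}\nabla p(x)}{\nabla p(x)^TH(x)^{-1}w}\,w\right]. \tag{12}
$$

*Proof.* For each fixed $\bar s$, the bound (11) prevents stopping before $T$. Theorem 1(c) forces stopping no later than $K$. The points $x_T,\dots,x_{K+1}$ are within $\Delta(\bar s)+\bar s/\gamma_1+o(1)$ of $x^\dagger$. Letting $\bar s\to0$ proves (a).

For (b), Theorem 1(c) shows that the rescaled, linearly interpolated paths are uniformly Lipschitz and stay in $U$ on some interval $[0,t_0]$. All these iterations are regular, so Lemma 4(b) gives Slater's condition and hence (10). By (3),

$$
v_{k+1}=v_k-\mu_kw-\varepsilon\nabla p(x_{k+1})+o(\varepsilon).
$$

Sum this identity over $k$, and use $0\le s_k\le C_\kappa\varepsilon$. Every subsequential limit $x(\cdot)$ then satisfies

$$
\nabla g_2(x(t))-\nabla g_2(x^\dagger)+\int_0^t\nabla p(x(u))\,du\in\Re w,\qquad p(x(t))=\alpha .
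$$

Differentiating almost everywhere gives $H(x)\dot x+\nabla p(x)\in\Re w$ and $\nabla p(x)^T\dot x=0$. These two conditions are equivalent to (12). The right side of (12) is Lipschitz on $U$, so the limit is unique. □

By the strict Cauchy-Schwarz inequality, $w^T\dot x(0)<0$. So with a large enough sample, order $1/\varepsilon$ iterations are both necessary and sufficient to move a small fixed distance from $x^\dagger$.

## 4 Freezing of the Monte Carlo Method

We now let $\varepsilon=\kappa\lambda$ and show that, for small $\kappa$, the slow phase ends almost as soon as it begins. We first describe what the iterates reveal about the sample. We then show that the unrevealed observations can form a trap, and that the algorithm gives them many opportunities to do so.

### 4.1 Untouched Observations

Let $\Xi_k=\{\xi:c(x_j,\xi)<-\varepsilon\text{ for all }j\le k\}$. An observation is *untouched* at time $k$ if it lies in $\Xi_k$. Let $\mathcal F_k$ be generated by the indices and values of the other observations.

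**Lemma 5.** *The family $(\mathcal F_k)$ is a filtration, and $x_0,\dots,x_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the untouched observations are independent, each with the law of $\xi$ conditioned on $\Xi_k$.*

*Proof.* For $I\subset\{1,\dots,n\}$, run the algorithm with only the observations in $I$, keeping the divisor $n$. Denote the resulting objects by $x_j^I$, $\phi^I_j$ and $\Xi_k^I$. Suppose that all observations outside $I$ lie in $\Xi_k$, or that they all lie in $\Xi_k^I$. We claim that $x_j=x_j^I$ for $j\le k$.

Assume this up to some $j<k$. The two linearizations at $x_j$ then agree. Hence $\phi_j=\phi_j^I$ in a neighborhood of $x_{j+1}$ in the first case, and in a neighborhood of $x_{j+1}^I$ in the second. That point is therefore a local lexicographic minimizer of $(h,x)$ on both feasible sets. Both sets are convex, so it is the global minimizer on both. This proves the claim.

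Consequently, the touched set at time $k$ equals $I$ exactly when

$$
\xi_\ell\notin\Xi_k^I\ \text{ for }\ell\in I,\qquad \xi_\ell\in\Xi_k^I\ \text{ for }\ell\notin I .
$$

The set $\Xi_k^I$ depends only on $(\xi_\ell)_{\ell\in I}$. This gives the measurability and the conditional law. The observations touched by time $k$ determine which of them were touched earlier, so $(\mathcal F_k)$ is increasing. □

### 4.2 Traps

Suppose that Assumptions 1 to 3 hold. None of the constants chosen in this subsection depends on $\kappa$.

Choose $\delta_0>0$ and a neighborhood of $\xi^\circ$ of the form

$$
\mathcal N=\{\|a_1-a_1^\circ\|\le\delta_0\}\times\{|b_1-b_1^\circ|\le\delta_0\}\times\mathcal N' ,
$$

where $\mathcal N'$ constrains the remaining rows. We require that $f$ is bounded away from zero on $\mathcal N$. We also require that $c_i(x,\xi)\le-\delta_0$ whenever $\xi\in\mathcal N$, $i\ge2$ and $\operatorname{dist}(x,\Gamma)\le\delta_0$.

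Let $\gamma_2=\min\{\gamma,\gamma_1/6\}$, and choose $\delta,r_1>0$ with

$$
2\delta\le\min\{\delta_0,\vartheta\gamma_2\},\qquad r_1\le\min\{\delta_0,r_0\},\qquad 2\delta\max_{x\in X}\|x\|+\vartheta r_1\le\delta_0/4 .
$$

Put $\mathcal N_\delta=\{\xi\in\mathcal N:\|a_1-a_1^\circ\|\le2\delta\}$. For $y\in B(x^\dagger,r_1)$ and $\xi\in\mathcal N_\delta$,

$$
|c_1(y,\xi)-(b_1^\circ-b_1)|\le\delta_0/4 . \tag{13}
$$

For each of the $2d$ signed coordinate vectors $e$, define

$$
\mathcal Q_e(y)=\Big\{\xi\in\mathcal N_\delta:\ \|a_1-a_1^\circ-\delta e\|\le\frac{\delta}{2\sqrt d},\quad-3\varepsilon<c_1(y,\xi)<-2\varepsilon\Big\}.
$$

By (13), there is $\gamma_3>0$ such that $\Pr\{\xi\in\mathcal Q_e(y)\}\ge\gamma_3\varepsilon$ for all small $\varepsilon$ and all $y\in B(x^\dagger,r_1)$.

Let $2\gamma_4>0$ be the probability of the set $\mathcal Q^*=\{\xi\in\mathcal N_\delta:b_1\ge b_1^\circ+\delta_0/2\}$. Let $A$ bound all $\|a_i\|$ on the support of $f$, and put

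$$
r=6\sqrt d/\delta,\qquad C_1=(1+Ar)\max_Z\|\nabla^2g\|+1 .
$$

We call iteration $k$ *exposed* if the following three conditions hold.

- (E1) $x_k\in B(x^\dagger,r_1)$ and $\sigma_k\le\sigma_*$.
- (E2) At most $C_1n\varepsilon$ observations satisfy $-\varepsilon<c(x_k,\xi_\ell)\le Ar\varepsilon$.
- (E3) Every $\mathcal Q_e(x_k)$ is contained in $\Xi_k$, and at least $\gamma_4n$ observations are untouched.

These conditions are $\mathcal F_k$-measurable.

**Lemma 6.** *Suppose that Assumptions 1 to 3 hold and $\varepsilon=\kappa\lambda$. There is a constant $C_2$, independent of $\kappa$, such that for large $n$, on the event that $k$ is exposed,*

$$
\Pr\{\|x_j-x_k\|<r\varepsilon\text{ for all }j\ge k\mid\mathcal F_k\}\ge n^{-C_2\kappa}.
$$

*Proof.* Let $N_0=\lceil(\sigma_*+C_1+1)n\varepsilon\rceil$. Suppose that each $\mathcal Q_e(x_k)$ contains at least $N_0$ observations. Take any $u$ with $\|u\|=r\varepsilon$ and $w^Tu\le0$, and choose $e$ with $e^Tu\ge r\varepsilon/\sqrt d$. Every scenario in $\mathcal Q_e(x_k)$ then satisfies

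$$
a_1^Tu\ge-\vartheta w^Tu+\frac{\delta r\varepsilon}{2\sqrt d}\ge3\varepsilon .
$$

As we move from $x_k$ to $x_k+u$, the term of each such observation in the last sum in (1) rises from 0 to 1. Only the terms counted in (E2) can fall, each by at most 1. Therefore

$$
n\,s(x_k+u)\le\sigma_*n\varepsilon+C_1n\varepsilon-N_0<0 .
$$

The polygonal path after $x_k$ has $s\ge0$ and $h\le h(x_k)$. So it cannot reach the sphere of radius $r\varepsilon$ about $x_k$.

It remains to bound the probability of this configuration. By (E3), we can form $2dN_0$ disjoint blocks of untouched observations, each of size at least $1/(C\varepsilon)$. Assign $N_0$ blocks to each $e$. By Lemma 5 and (E3), the blocks are conditionally independent. Each contains a member of its assigned set $\mathcal Q_e(x_k)$ with probability at least

$$
1-(1-\gamma_3\varepsilon)^{1/(C\varepsilon)}\ge1-\exp(-\gamma_3/C).
$$

All blocks succeed with probability at least $\exp(-C_2n\varepsilon)=n^{-C_2\kappa}$. □

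### 4.3 The Limit of the Final Solution

Given $L$, divide the iterations from $K$ onward into *stretches*. A stretch that starts at $i$ ends at the first $i'>i$ with $\|x_{i'}-x_i\|>L\varepsilon$, and the next stretch starts at $i'$. It is *complete* if such an $i'$ exists.

**Lemma 7.** *Suppose that Assumptions 1 to 3 hold and $\varepsilon=\kappa\lambda$. There is $L$, depending on $\kappa$, such that the following holds w.h.p. If a complete stretch ends at $i'$ and $x_K,\dots,x_{i'}\in B(x^\dagger,r_1)$, then the stretch contains an exposed iteration and lowers $h$ by more than $r\varepsilon$.*

*Proof.* All indices below are at most $i'$. By Theorem 1(c), we can choose $R\ge\max\{1,Ar\}$, depending on $\kappa$, such that for $k\ge K$,

$$
\sigma_k\le R,\qquad\Lambda\rho_k\le R,\qquad\|x_{k+1}-x_k\|\le R\varepsilon .
$$

Define defects with this $R$ and with the $\eta$ of Lemma 4. If $k\ge K$ and $x_k$ is not a defect, then iteration $k$ is regular by (8). It also satisfies (E2). Indeed, the count in (E2), divided by $n$, is the difference of the $t$-components of subgradients of $G$ at $(x_k,\varepsilon)$ and $(x_k,-Ar\varepsilon)$.

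Take $J$ and $D$ from Lemma 3, and put

$$
L_0=4J(D+R),\qquad L_1=2L_0+R/\gamma_1,\qquad L_2=2J(D+R+L_1)+1 .
$$

Choose $L>\max\{L_1+L_2,\,6r/\gamma_1\}$. We work on the event of Lemma 3 for this $L$.

*Step 1: descent over long distances.* Let $K\le j<k$, and suppose that the path from $x_j$ to $x_k$ leaves $B(x_j,L_0\varepsilon)$. We claim that

$$
h(x_j)-h(x_k)\ge(\gamma_1/6)\|x_j-x_k\| . \tag{14}
$$

Up to the first exit, the distance from $x_j$ takes every value in $[0,L_0\varepsilon]$. Steps that start at defects lie in $J$ balls of radius $(D+R)\varepsilon$. They account for a set of distances of measure at most $2J(D+R)\varepsilon=L_0\varepsilon/2$. So the regular steps have total length at least $L_0\varepsilon/2$, and (6) shows that $h$ falls by at least $\gamma_1L_0\varepsilon/2$. The first iterate outside the ball is within $2L_0\varepsilon$ of $x_j$.

Restart from that iterate and repeat. If $N\ge1$ exits are completed by time $k$, then $h$ falls by at least $N\gamma_1L_0\varepsilon/2$, while $\|x_j-x_k\|\le(2N+1)L_0\varepsilon$. This proves (14). In particular, a complete stretch lowers $h$ by more than $r\varepsilon$.

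*Step 2: a point with small slack, far from defects.* Let the stretch start at $i$. Before the first exit from $B(x_i,L_2\varepsilon)$, some iterate $x_j$ is farther than $L_1\varepsilon$ from every defect. Otherwise that part of the path would lie in $J$ balls of radius $(D+R+L_1)\varepsilon$, and could not cover the distance $L_2\varepsilon$.

Follow the iterates from $x_j$ while $\sigma\ge\sigma_*$. By induction and (7), they are regular and travel at most $s_j/\gamma_1\le R\varepsilon/\gamma_1$. Each lowers $\sigma$ by at least $\gamma_0$. We therefore reach an index $k$, still in the stretch, such that $\sigma_k<\sigma_*$ and $B(x_k,2L_0\varepsilon)$ contains no defect. Conditions (E1) and (E2) hold at $k$.

*Step 3: the past lies in a cone.* We claim that

$$
h(x_j)-h(x_k)\ge\gamma_2\|x_j-x_k\|\quad\text{for all }j\le k . \tag{15}
$$

Let $K\le j\le k$. If the path from $x_j$ to $x_k$ leaves $B(x_j,L_0\varepsilon)$, use (14). Otherwise it stays in $B(x_k,2L_0\varepsilon)$, all its iterations are regular, and (6) applies. For $j<K$, combine the case $j=K$ with Theorem 1(b).

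Now let $\xi\in\mathcal N_\delta$ satisfy $c_1(x_k,\xi)<-2\varepsilon$. For $j\le k$, inequality (15) gives

$$
c_1(x_j,\xi)<-2\varepsilon-\vartheta\,[h(x_j)-h(x_k)]+2\delta\|x_j-x_k\|\le-2\varepsilon .
$$

All these iterates are within $\delta_0$ of $\Gamma$, by Theorem 1(a) and $r_1\le\delta_0$. So the other constraints are at most $-\delta_0$ there, and $\xi\in\Xi_k$.

This applies to every $\mathcal Q_e(x_k)$. By (13), it also applies to $\mathcal Q^*$, which contains at least $\gamma_4n$ observations w.h.p. Hence (E3) holds. □

We can now prove the main result.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $n\to\infty$ and $\varepsilon\to0$.*

*(a) If Assumption 3 also holds, there is $\kappa_0>0$ such that, for every fixed $\kappa\in(0,\kappa_0)$ and $\varepsilon=\kappa\log n/n$,*

$$
\hat x\to x^\dagger\quad\text{in probability.}
$$

*More precisely, for every $\theta>\kappa/\kappa_0$, w.h.p. $\sup_{k\ge K}\|x_k-x_K\|\le n^{\theta-1}$.*

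*(b) If $\varepsilon\ge\kappa_1\log n/n$, then w.h.p. $h(\hat x)\le h(x^\dagger)-\gamma_1r_0/2$.*

*Proof.* For (a), let $\kappa_0=1/C_2$. Choose $\theta'$ with $C_2\kappa<\theta'<\min\{\theta,1\}$, and put $N=\lceil n^{\theta'}\rceil$. Let $k_1$ be the first exposed iteration. Let $k_{i+1}$ be the first exposed $k>k_i$ with $h(x_k)<h(x_{k_i})-r\varepsilon$. These are stopping times, possibly infinite.

If $k_{i+1}<\infty$, the iterates leave $B(x_{k_i},r\varepsilon)$. Apply Lemma 6 on each event $\{k_i=k\}$ and sum over $k$. This gives

$$
\Pr\{k_{i+1}<\infty\}\le(1-n^{-C_2\kappa})\Pr\{k_i<\infty\}.
$$

Therefore $\Pr\{k_N<\infty\}\le\exp\{-(N-1)n^{-C_2\kappa}\}\to0$.

By Theorem 1, w.h.p. the first $2N$ stretches stay within $C_\kappa N\varepsilon=o(1)$ of $x_K$, and hence in $B(x^\dagger,r_1)$. Suppose that they are all complete. By Lemma 7, the odd-numbered ones contain $N$ exposed iterations whose successive objective values differ by more than $r\varepsilon$. Since $h(x_k)$ is nonincreasing, this forces $k_N<\infty$.

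So w.h.p. there are fewer than $2N$ complete stretches, and

$$
\sup_{k\ge K}\|x_k-x_K\|\le C_\kappa N\varepsilon\le n^{\theta-1}.
$$

Taking $\theta<1$ and using Theorem 1(a) proves that $\hat x\to x^\dagger$.

For (b), every iteration that starts in $U$ is regular and strictly lowers $h$. The algorithm therefore cannot terminate in $U$. It leaves $U$ after time $K$, and by (6) the objective falls by at least $\gamma_1(r_0-o(1))$ on the way. Since $h(x_K)=h(x^\dagger)+o(1)$, the claim follows. □

**Remark 2.** In part (a), $n\varepsilon\to\infty$. So at each fixed $x$ the gradient of the sample constraint is a consistent estimator of $\nabla p(x)$. By (4), the constraint itself converges uniformly. These two forms of consistency are not enough for the algorithm. It must make order $1/\varepsilon$ small moves, and it fails with probability at least $n^{-C_2\kappa}$ on each of a positive proportion of them.

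## 5 A Convex Illustration

Let $d=2$, $m=1$, $\alpha<1/2$ and $w=(1,0)^T$. Let $(a,b)=(\bar a,0)+\zeta$, where $\bar a=-(2,\beta)^T$. The vector $\zeta\in\Re^3$ has a smooth, spherically symmetric density that is positive exactly on the open unit ball.

Let $f_1$ be the density of $\zeta_1$, and put $S(\nu)=\Pr\{\zeta_1>\nu\}$ and $\Psi(\nu)=\mathrm E[\zeta_1\mid\zeta_1>\nu]$. Define $\nu_\alpha\in(0,1)$ by $S(\nu_\alpha)=\alpha$. Thus $\nu_\alpha$ and $\Psi(\nu_\alpha)$ are the VaR and the CVaR of $\zeta_1$. Assume that

$$
0<\beta<\min\Big\{\nu_\alpha/2,\ \sqrt{1-\nu_\alpha^2}\Big\}.
$$

Problem (P) is a second-order cone program with the constraint $\bar a^Tx+\nu_\alpha\sqrt{1+\|x\|^2}\le0$. Take $x_0$ with $p(x_0)=0$, and let $X$ be a large ball.

Use the coordinates $y=x/\sqrt{1+\|x\|^2}$, and put $\nu=2y_1+\beta y_2$. For $|\nu|<1$,

$$
p(x)=S(\nu),\qquad\nabla p(x)=\frac{f_1(\nu)\,(\bar a+\nu y)}{\sqrt{1+\|x\|^2}},\qquad\nabla g_2(x)=S(\nu)\big(\bar a+\Psi(\nu)y\big).
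$$

The KKT conditions show that the optimal solution has $\nu=\nu_\alpha$ and $y_2=\beta/\nu_\alpha$.

The hinge-loss path solves $\nabla g_2(x)=-\mu w$. For $\nu\in[\nu_\alpha,1)$ it is given by

$$
y_2=\frac{\beta}{\Psi(\nu)},\qquad y_1=\frac{\nu-\beta y_2}{2},\qquad\mu=S(\nu)\big(2-\Psi(\nu)y_1\big).
$$

Both coordinates lie in $(0,1/2)$, so this part of the path is bounded. The set $\Gamma(0)$ is bounded because $\beta<1$. Moreover, $\mu\to0$ as $\nu\to1$, and

$$
\frac{d\mu}{d\nu}=-\tfrac12\big[(4+\beta^2-\nu^2)f_1(\nu)+S(\nu)\Psi(\nu)\big]<0 .
$$

Hence $\bar p'(\mu^\dagger)>0$, and $x^\dagger$ has $\nu=\nu_\alpha$ and $y_2=\beta/\Psi(\nu_\alpha)$. Since $\Psi(\nu_\alpha)>\nu_\alpha$, the vector $\nabla p(x^\dagger)$ is not parallel to $w$. Assumption 2 holds.

For Assumption 3, consider the scenarios $(a,b)=-\vartheta(w,w^Tx^\dagger)$. Their squared distance from $(\bar a,0)$ is smallest at $\vartheta=2/(1+(w^Tx^\dagger)^2)>0$, where it equals

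$$
\beta^2+\frac{(\nu_\alpha-\beta y_2)^2}{1-y_2^2}\le\beta^2+\nu_\alpha^2<1 .
$$

The first inequality uses $0\le y_2\le\beta/\nu_\alpha$ and $\beta\le\nu_\alpha$. So this scenario has positive density.

Theorems 2(a) and 3(a) therefore apply. In both regimes the output of Algorithm SCA converges to a strictly suboptimal point of a convex program.

## 6 Conclusion and Future Research

Under Assumptions 1 and 2, and with $n\varepsilon/\log n$ bounded away from zero, Algorithm SCA has two distinct phases as $\varepsilon\to0$. It quickly solves a hinge-loss approximation, and then slowly corrects that solution along the boundary of the chance constraint. The correction is lost if the stopping tolerance lies well between $\varepsilon$ and $\sqrt\varepsilon$. Under Assumption 3, it is also lost if $\varepsilon$ is a small multiple of $\log n/n$. In both cases the limiting output is the same explicit point.

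Three questions remain. First, we have not closed the gap between $\kappa_0$ and $\kappa_1$. We expect that, for intermediate $\kappa$, the algorithm follows (12) until a large-deviation rate drops below $1/\kappa$. Second, for much smaller $\varepsilon$ the defects of Lemma 3 need not be confined to bounded clusters, and a different argument is required. Third, it would be useful to treat nonlinear constraints, and paths that meet the boundary of $X$.

## References

Ahmed, S., J. Luedtke, Y. Song, and W. Xie. 2017. Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. *Mathematical Programming*, **162** 51-81.

Calafiore, G. and M. C. Campi. 2005. Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, **102** 25-46.

Cui, Y., J. Liu, and J.-S. Pang. 2022. Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175.

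Deheuvels, P. and D. M. Mason. 1992. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Annals of Probability*, **20** 1248-1287.

Erdős, P. and A. Rényi. 1970. On a new law of large numbers. *Journal d'Analyse Mathématique*, **23** 103-111.

Faust, O., H. Fawzi, and J. Saunderson. 2023. A Bregman divergence view on the difference-of-convex algorithm. *Proceedings of AISTATS*.

Hong, L. J., Y. Yang, and L. Zhang. 2011. Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach. *Operations Research*, **59** 617-630.

Hu, Z., L. J. Hong, and L. Zhang. 2013. A smooth Monte Carlo approach to joint chance-constrained programs. *IIE Transactions*, **45** 716-735.

Iusem, A. N., B. F. Svaiter, and J. X. da Cruz Neto. 1999. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM Journal on Control and Optimization*, **37** 566-588.

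Jiang, N. and W. Xie. 2022. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Operations Research*, **70** 3581-3600.

Kataoka, S. 1963. A stochastic programming model. *Econometrica*, **31** 181-196.

Li, Z., N. Jiang, and R. Jiang. 2026. Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

Niu, Y.-S. 2026. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926.

Peña-Ordieres, A., J. R. Luedtke, and A. Wächter. 2020. Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization*, **30** 2221-2250.

Wang, P., R. Jiang, Q. Kong, and L. Balzano. 2023. A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.

Wang, Y., N. Jiang, and H. Shen. 2026. On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

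Zuyev, S. 1999. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, **31** 355-366.

## Electronic Companion

### A Proof of Lemma 1

(a) By dominated convergence,

$$
\nabla g(x,t)=\mathrm E\big[(a_{i^*},1)\,1\{c(x,\xi)+t>0\}\big].
$$

The last component at $t=0$ is $p(x)$. Change variables from $b_i$ to $a_i^Tx+t-b_i$. After this change, $(x,t)$ appears only in the argument of $f$. Since $f$ is twice continuously differentiable with compact support, $\nabla g$ is twice continuously differentiable.

(b) Suppose that $0<p(x)<1$. By connectedness, some scenario with $f>0$ has $c(x,\xi)=0$. By slightly increasing the other $b_j$, we may assume that exactly one constraint $i$ is active.

Take a small product neighborhood of this scenario on which $f\ge f_0>0$. Choose the ball for $a_i$ much smaller than the interval for $b_i$. For $x'$ near $x$, the function $g_2(x')$ is the sum of a convex function and the integral of $f_0[a_i^Tx'-b_i]^+$ over this neighborhood. The Hessian of that integral is a positive multiple of $\int a_ia_i^T\,da_i$ over a ball, which is positive definite.

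(c) The difference of two of the affine pieces of $\psi$ involves coefficients $(\mathbf a,\mathbf b)$ equal to $(a_i,b_i)$ or $(a_i-a_j,b_i-b_j)$. Such a pair has a bounded density with bounded support. If the difference vanishes somewhere in a ball of radius $r$, then $\mathbf b$ lies in an interval of length $Cr$ determined by $\mathbf a$. This proves the first bound.

If the same difference vanishes in both balls, then also $|\mathbf a^T(y-y')|\le Cr$. The probability is then at most $Cr\cdot r/\|y-y'\|$. If two distinct differences are involved, their offsets are linearly independent combinations of $b_1,\dots,b_m$. Each lies in an interval of length $Cr$ determined by the $a_i$, so the probability is at most $Cr^2$. Since $X$ is bounded, the second bound follows. □

### B Proof of Lemma 2

Divide $Z$ into cubes of side about $1/n$. Almost surely, $G$ is differentiable at all grid points. By Lemma 1(c), a binomial tail bound and a union bound, w.h.p. each cube is cut by at most $C\log n$ observations. On this event, every subgradient of $G$ in a cube is within $C\lambda$ of the gradient at any corner. The functions $G$, $g$ and $\nabla g$ vary by $O(1/n)$ on a cube. It therefore suffices to prove (3) at grid points.

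The first bound follows from Hoeffding's inequality. For the second, $\nabla\psi(z',\xi)-\nabla\psi(z,\xi)$ is bounded, and by Lemma 1(c) it is nonzero with probability at most $C\|z-z'\|$. Bernstein's inequality gives the required bound with failure probability at most $n^{-2d-3}$ for each pair. There are $O(n^{2d+2})$ pairs. □

### C Proof of Lemma 3

Divide $Z$ into cubes of side about $\delta'\varepsilon$, where $\delta'>0$ is a constant to be chosen. For $\eta'>0$, the probability that a given cube is cut by more than $\eta'n\varepsilon$ observations is at most

$$
(C\delta'/\eta')^{\eta'\kappa\log n}.
$$

Choose $\eta'$ small, and then $\delta'$ small enough that this bound is at most $n^{-d-2}$. There are $O(\varepsilon^{-d-1})=o(n^{d+1})$ cubes, so w.h.p. none is cut by more than $\eta'n\varepsilon$ observations.

On this event, moving $z$ and $z'$ to corners of their cubes lowers $\mathcal E(z,z')$ by at most $C(\eta'+\delta')\varepsilon$. By our choices we may assume that this is at most $\eta\varepsilon/2$. Each defect $y$ then has a *witness*. This consists of two grid points $z,z'\in B((y,0),2R\varepsilon)$ and a signed coordinate vector $e\in\Re^{d+1}$ such that

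$$
\sum_{\ell=1}^n\big(\chi(\xi_\ell)-\mathrm E\chi\big)\ge\eta_1n\varepsilon,
$$

where

$$
\chi(\xi)=e^T\big[\nabla\psi(z',\xi)-\nabla\psi(z,\xi)\big],\qquad\eta_1=\frac{\eta}{2\sqrt{d+1}} .
$$

The function $\chi$ is bounded by $C$, and it vanishes unless $\xi$ cuts $B((y,0),2R\varepsilon)$.

Suppose that the covering property fails in some ball of radius $L\varepsilon$. A greedy selection then gives defects $y_1,\dots,y_J$ in that ball at mutual distances greater than $D\varepsilon$. Fix any deterministic list of witnesses that could arise from points separated in this way. Let $\chi_1,\dots,\chi_J$ be the corresponding functions, and put $\bar\chi=\sum_j\chi_j$.

Let $0<\theta\le1$. The quantity $\exp(\theta\bar\chi)-1-\theta\bar\chi$ vanishes on scenarios that cut none of the $J$ balls. It is at most $C\theta^2$ on those that cut exactly one, and at most $\exp(CJ)$ on the others. By Lemma 1(c),

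$$
\log\mathrm E\exp\{\theta(\bar\chi-\mathrm E\bar\chi)\}\le\mathrm E\big[\exp(\theta\bar\chi)-1-\theta\bar\chi\big]\le C\theta^2JR\,\varepsilon+C\exp(CJ)\,\frac{J^2R^2}{D}\,\varepsilon .
$$

We now fix the constants in order.

1. Choose $\theta$ so that $C\theta R\le\eta_1/2$.
2. Choose $J$ so that $\kappa(\theta\eta_1J/2-1)\ge d+2$.
3. Choose $D$ so that the last term above is at most $\varepsilon$.

None of these choices involves $L$. Markov's inequality gives

$$
\Pr\Big\{\sum_{\ell=1}^n\big(\bar\chi(\xi_\ell)-\mathrm E\bar\chi\big)\ge J\eta_1n\varepsilon\Big\}\le\exp\{-n\varepsilon(\theta\eta_1J/2-1)\}\le n^{-d-2}.
$$

There are $o(n^{d+1})$ choices for the first grid point of a list. All the other grid points lie within $2(L+2R)\varepsilon$ of it, so the rest of the list can be chosen in a number of ways that is bounded independently of $n$. A union bound completes the proof. □
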